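# Sharp Limits on Certifying Prediction Consistency from One Smooth Fine-Tuned Model in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Equally accurate fine-tunings of a tabular LLM can disagree on an input. Hamman et al. (2025) showed that *local stability*, computed from random perturbations of one model's input, lower-bounds the prediction of the average fine-tuned model up to a slack. We determine how far this guarantee can be improved under their assumption, for concentrated rotation-invariant perturbations in large embedding dimension $d$ and nondegenerate parameters. We give a closed-form score that is always a valid lower bound. On every model whose output is not too close to 0 or 1, no valid method beats it by more than an error that vanishes as $d$ grows and the failure probability shrinks. The score increases with the local variance of the gradient. We deduce the asymptotically exact slack for local stability. Finally, approaching the optimum to normalized accuracy $\eta$ takes a dimension-free number of exact forward passes at correlated points, but $d^{\Omega(1/\eta)}$ at independent points. This lower bound holds for small $\eta\ge d^{-1/3}$, failure probability at most $\eta$, and a small gradient tolerance. Its exponent is tight up to a constant for a truncated Gaussian sampler.

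## 1. Introduction

Fine-tuning one LLM on one table with different seeds can produce classifiers that are equally accurate and yet disagree about individual people. Detecting this *fine-tuning multiplicity* by retraining is expensive. Hamman et al. (2025) therefore probe a single model $f$ near the embedded input $x\in\mathbb R^d$. They draw $X_1,\dots,X_k$ independently from a ball of radius $\sigma$ and compute the local stability

$$S_{k,\sigma}(x,f)=\frac1k\sum_{i=1}^k\big(f(X_i)-|f(x)-f(X_i)|\big).$$

Their analysis concerns a random fine-tuned model $F$ with mean $\bar f$, called the target. All Hessians are bounded by $L$. On average over the ball, each model is within $\alpha$ of the target in value and within $t$ in gradient. Their Theorem 1 states that

$$\Pr\big(\bar f(x)\ge S_{k,\sigma}(x,F)-\epsilon\big)\ge1-e^{-k\epsilon^2/32}\qquad\text{for }\epsilon>2(\alpha+t\sigma)+O(L\sigma^2).$$

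This leaves open whether the slack is necessary, whether another score would certify more, and whether independent sampling is the right way to probe a model. We ask: *What is the most that one model can certify about the target, and how many forward passes does that take?*

Our answers are below. The sampler is specified in the Preliminaries, and all impossibility statements need the high-dimensional regime of Assumption 2.

- **The optimal guarantee, model by model.** We give an explicit score $S^\star(f)$ that never exceeds $\bar f(x)$. For every unsaturated $f$ (Definition 3), we construct a model class containing $f$ whose target is nearly this low. Even full access to $f$ therefore cannot certify noticeably more (Theorem 1).

- **The exact slack of local stability.** Let $s$ be the root-mean-square perturbation size. As $d\to\infty$ and the failure probability tends to zero, the least valid slack is
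$$\epsilon^\star=\alpha+\frac{Ls^2}{2}-\frac{\big((2-\sqrt2)Ls-t\big)_+^2}{4L}.$$
The term $2t\sigma$ can be dropped, but $\alpha+(\sqrt2-1)Ls^2$ is unavoidable (Theorem 2).

- **A barrier for independent sampling.** Coming within $\eta L\sigma^2$ of $S^\star$ with failure probability $\delta$ takes $O(\eta^{-2}\log(1/\delta))$ exact evaluations at correlated points. Independent samples require $d^{\Omega(1/\eta)}$ evaluations when $t\le Ls/2$, $\delta\le\eta$, and $\eta\ge d^{-1/3}$ is small. For a truncated Gaussian and $L\sigma^2\ge1/d$, this exponent is tight up to a constant (Theorem 3).

***Related Works:*** Predictive multiplicity was formalized by Marx et al. (2020). Neighborhood stability scores come from work on counterfactual explanations (Dutta et al., 2022; Hamman et al., 2023). The latter paper also shows that a targeted model change can invalidate any one prediction, but does not quantify what a fixed curvature budget permits. Banerjee et al. (2026) prove guarantees for an ensemble variant of local stability. We know of no earlier converse under the assumption of Hamman et al. (2025).

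Exact worst-case certificates are known for other problems. Examples are randomized smoothing (Cohen et al., 2019), smooth convex functions with given oracle data (Florea and Nesterov, 2024), and near-minimizers of strongly convex surrogates (Bounja et al., 2026). Here the models are nonconvex and agree only on average.

Our interpolation tools are classical. Lemma 1 rewrites the condition of Wells (1973) and Le Gruyer (2009). Lemma 2 is a form of Ilmanen's insertion lemma (see Bernard, 2010), proved with the convex-envelope formula of Azagra et al. (2018). The new step is to combine them with concentration, which reduces a continuum of interpolation constraints to two averages.

The difficulty of seeing high-degree components from polynomially many samples is familiar from kernel regression (Ghorbani et al., 2021). Diakonikolas et al. (2024) use queries to simulate gradients and thereby outperform learners that see random examples. Our hard instances are spherical spin-glass polynomials, expanded around a point as in Subag (2017) and bounded by a net argument as in Tomioka and Suzuki (2014). We control their curvature only at typical points and repair the rest, which avoids losing a logarithm in the exponent.

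**Preliminaries:** Translate so that $x=0$. Write $|\cdot|$ for the Euclidean norm and $B=\{y:|y|\le\sigma\}$. The perturbation $X$ has a rotation-invariant law $\mu$ on $B\setminus\{0\}$ with $s^2=\mathbb E|X|^2\ge\sigma^2/9$. We require

$$\operatorname{Var}g(X)\le16\sigma^2/d\quad\text{for every 1-Lipschitz }g:B\to\mathbb R.\tag{1}$$

Bobkov (2003) proved that rotation-invariant log-concave laws satisfy $\operatorname{Var}g(X)\le13(s^2/d)\,\mathbb E|\nabla g(X)|^2$. So (1) holds for the uniform law on $B$ and for truncated isotropic Gaussians.

Throughout, $\kappa=d^{-1/3}$, and $c,C$ are positive absolute constants that may change from line to line.

## 2. Certificates Under Fine-Tuning Multiplicity

Let $\mathcal M$ be the set of twice differentiable $f:\mathbb R^d\to[0,1]$ with $\|\nabla^2f\|_{\rm op}\le L$ everywhere.

**Assumption 1** (Hamman et al., 2025). The model $F$ is a random element of $\mathcal M$ with pointwise mean $\bar f\in\mathcal M$. Every realization $f$ satisfies
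$$\mathbb E|f(X)-\bar f(X)|\le\alpha,\qquad\mathbb E|\nabla f(X)-\nabla\bar f(X)|\le t.$$

We call the law of such an $F$ an *admissible class*.

**Definition 1** (Valid Certificate). A certificate is a possibly randomized procedure that knows $\mu,\alpha,t,L$, inspects one model $f$, and returns a number $R(f)$. It is *$\delta$-valid* if $\Pr(\bar f(x)\ge R(F))\ge1-\delta$ for every admissible class.

Our impossibility results use the following regime, where $C_0$ is a sufficiently large absolute constant.

**Assumption 2** (Nondegenerate Parameters).
$$d\ge C_0,\qquad L\sigma^2\le\tfrac1{20},\qquad C_0\kappa L\sigma^2\le\alpha\le\tfrac18,\qquad t\ge C_0\kappa L\sigma.$$

For fixed positive parameters with $\alpha\le1/8$ and $L\sigma^2\le1/20$, this holds for all large $d$. Some lower bound on $\alpha$ is needed: if $\alpha=0$ and $\mu$ is uniform on $B$, then $F(x)=\bar f(x)$.

## 3. An optimal measure of prediction consistency

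### 3.1. Proposed Measure: Certifiable Confidence

**Definition 2** (Certifiable Confidence). Let $W=\nabla f(X)-LX$, $V(f)^2=\mathbb E|W-\mathbb EW|^2$, and $t_d=t+8L\sigma/\sqrt d$. Define

$$S^\star(f)=\mathbb Ef(X)-\alpha-\frac{Ls^2}{2}+\frac{\big(V(f)-t_d\big)_+^2}{4L}.$$

The first three terms describe a target that lies $\alpha$ below the model and forms a bowl of curvature $L$ around $x$. The quantity $V(f)\in[0,2Ls]$ is the distance from the gradient of $f$ to the gradient of the nearest such bowl. When it exceeds $t_d$, the target cannot be a bowl, and the last term records the gain.

**Definition 3** (Unsaturated Model). A model $f\in\mathcal M$ is *unsaturated* if
$$\min\{f(x),1-f(x)\}\ge2\alpha+\frac{(|\nabla f(x)|+3L\sigma)^2}{2L}.$$

Every $f\in\mathcal M$ satisfies this inequality with $\alpha=\sigma=0$. The condition asks for additional room inside $[0,1]$.

### 3.2. Theoretical Guarantees and Their Limits

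**Theorem 1** (Optimal Guarantee).

*(i) In every admissible class, every realization $f$ satisfies $\bar f(x)\ge S^\star(f)$.*

*(ii) Under Assumption 2, let $f$ be unsaturated and $0<\pi\le1/2$. There is an admissible class with $\Pr(F=f)\ge\pi$ and*
$$\bar f(x)\le S^\star(f)+(C\kappa+\pi)L\sigma^2.$$

*(iii) Under Assumption 2, let $R$ be $\delta$-valid with $0<\delta\le1/200$. For every unsaturated $f$, with probability at least $0.99$,*
$$R(f)\le S^\star(f)+C(\kappa+\delta)L\sigma^2.$$

**Interpretation.** Part (iii) holds separately for each $f$, so it covers a certificate designed for that one model. Expanding the definition gives
$$V(f)^2=L^2s^2-2L\,\mathbb E\langle\nabla f(X),X\rangle+\operatorname{tr}\operatorname{Cov}\big(\nabla f(X)\big).$$
With $L$, the local mean and the mean radial slope fixed, more gradient variability can only raise the score. The target has to reproduce that variability, which leaves it less curvature with which to dip at $x$.

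**Theorem 2** (Exact Slack of Local Stability).

*(i) For every admissible class, every $k\ge1$ and every $u>0$,*
$$\Pr\Big(\bar f(x)\ge S_{k,\sigma}(x,F)-\epsilon^\star-\tfrac{3L\sigma^2}{\sqrt d}-u\Big)\ge1-e^{-ku^2/2}.$$

*(ii) Under Assumption 2, if $S_{k,\sigma}-\epsilon$ is $\delta$-valid for some $k$ and some $0<\delta\le1/200$, then $\epsilon\ge\epsilon^\star-C(\kappa+\delta)L\sigma^2$.*

**Gap Between the Measures.** Local stability remains suboptimal even with its best slack. Take a model that approximates $\frac12-\frac L2|y|^2$ on $B$ in value and gradient. In the limit, $\mathbb ES_{k,\sigma}=\frac12-Ls^2$ and $V=2Ls$. As $d\to\infty$ and $t/(Ls)\to0$, the score $S^\star$ exceeds $\mathbb ES_{k,\sigma}-\epsilon^\star$ by $(\sqrt2+o(1))Ls^2$.

Theorems 1 and 2 are proved in Appendices B and C.

## 4. Computational Results

Call a certificate *$\eta$-optimal* if, for every $f\in\mathcal M$, it returns at least $S^\star(f)-\eta L\sigma^2$ with probability at least $2/3$. An *independent-sample certificate* sees only $f(x)$ and $k$ pairs $(X_i,f(X_i))$, with the $X_i$ independent draws from $\mu$. Local stability is of this type. All evaluations are exact.

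**Theorem 3** (Number of Forward Passes). *Let $0<\eta,\delta\le1/3$.*

*(i) There is a $\delta$-valid, $\eta$-optimal certificate that evaluates $f$ at $O(\eta^{-2}\log(1/\delta))$ nonadaptively chosen points.*

*(ii) Under Assumption 2, suppose $t\le Ls/2$, $\kappa\le\eta\le c$ and $\delta\le\eta$. Every $\delta$-valid, $\eta$-optimal independent-sample certificate has $k\ge d^{c/\eta}$.*

*(iii) Let $\mu$ be $\mathcal N(0,\frac{\sigma^2}{4d}I)$ conditioned on $B$. If $d\ge C_0$, $L\sigma^2\ge1/d$ and $\eta\ge\kappa$, there is a $\delta$-valid, $\eta$-optimal independent-sample certificate with $k\le d^{C/\eta}\log(1/\delta)$.*

The proof is in Appendix D.

**Discussion.** Independent perturbations in high dimension are almost orthogonal. They reveal how much a model fluctuates, but say little about how quickly, and $S^\star$ depends on the latter. Pairs of nearby points measure it directly. In the regime of part (ii), no fixed polynomial number of independent samples achieves vanishing error, whatever score is computed from them.

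## Impact Statement

**Limitations.** These results concern what Assumption 1 implies. They do not contradict the observed correlation between local stability and multiplicity, and further facts about fine-tuning could support stronger certificates. Our hard models are smooth functions, which we do not claim arise from training a transformer. The constants are large and unoptimized, so the lower bounds should be read asymptotically. We do not prove optimality for saturated models. Like the original guarantee, $S^\star$ needs $\alpha,t,L$. The estimator in Theorem 3(i) uses small finite differences and so needs high numerical precision.

## A. Interpolation Lemmas

A function is *$L$-smooth* if its gradient is $L$-Lipschitz on $\mathbb R^d$. A *jet* $J=(y,z,p)$ prescribes a value $z$ and a gradient $p$ at $y$. Its two paraboloids are
$$P_J^\pm(w)=z+\langle p,w-y\rangle\pm\tfrac L2|w-y|^2.$$
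Jets $J,J'$ are *compatible* if $P_J^-\le P_{J'}^+$ and $P_{J'}^-\le P_J^+$ everywhere. Any two jets of an $L$-smooth function are compatible, because the function lies between each pair of paraboloids.

**Lemma 1.** *The jets $(0,z,p)$ and $(y,g(y),\nabla g(y))$ are compatible if and only if $\Phi^-(y)\le z\le\Phi^+(y)$, where*
$$\Phi^\pm(y)=g(y)-\langle p,y\rangle\pm\frac L2|y|^2\mp\frac{|\nabla g(y)-p\pm Ly|^2}{4L}.$$

*Proof.* Put $b=\nabla g(y)$. The lower paraboloid at $y$ lies below the upper one at $0$ exactly when
$$z\ge g(y)-\langle b,y\rangle-\tfrac L2|y|^2+\max_w\big(\langle b-p+Ly,w\rangle-L|w|^2\big).$$
The maximum is $|b-p+Ly|^2/(4L)=|b-p-Ly|^2/(4L)+\langle b-p,y\rangle$. This gives $z\ge\Phi^-(y)$. Negating values and gradients gives the other condition. ∎

**Lemma 2.** *Let $J_i=(y_i,z_i,p_i)$ be any family of pairwise compatible jets with $|p_i|^2\le2L\min\{z_i,1-z_i\}$. Some $L$-smooth $h:\mathbb R^d\to[0,1]$ has all these jets.*

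*Proof.* The gradient condition gives $P_{J_i}^+\ge0$ and $P_{J_i}^-\le1$. Hence
$$v:=\max\{0,\sup_iP_{J_i}^-\}\le u:=\min\{1,\inf_iP_{J_i}^+\}.$$
Let $H$ be the convex envelope of $\psi=u+\frac L2|\cdot|^2$, and set $h=H-\frac L2|\cdot|^2$. Since $v+\frac L2|\cdot|^2$ is convex, $v\le h\le u$.

As an infimum of quadratics with Hessian at most $2LI$, the function $\psi$ satisfies $\psi(w+e)+\psi(w-e)\le2\psi(w)+2L|e|^2$. For any convex combination $w=\sum\lambda_jw_j$, it follows that
$$H(w+e)+H(w-e)\le2\sum\lambda_j\psi(w_j)+2L|e|^2.$$
Take the infimum over such combinations and use convexity of $H$. This yields
$$|h(w+e)+h(w-e)-2h(w)|\le L|e|^2.$$
Every mollification of $h$ therefore has Hessian norm at most $L$, and so their limit $h$ is $L$-smooth. Finally, $P_{J_i}^-\le h\le P_{J_i}^+$ forces the jet $J_i$. ∎

Below, $\phi_r$ is a smooth radial probability density supported in the ball of radius $r$. For $h$ as in Lemma 2, $h*\phi_r\in\mathcal M$. As $r\to0$, its values and gradients converge uniformly to those of $h$.

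## B. Proof of the Optimal Guarantee

**Part (i).** Apply Lemma 1 to the jets of any $g\in\mathcal M$ at $0$ and $X$, and take expectations. Since $\mathbb EX=0$ and a variance is at most the second moment about any point,
$$g(0)\ge\mathbb Eg(X)-\frac{Ls^2}2+\frac{V(g)^2}{4L}.\tag{2}$$

Write $\|\cdot\|_2$ for the $L^2(\mu)$ norm. The function $|\nabla f-\nabla\bar f|$ is $2L$-Lipschitz and has mean at most $t$. By (1), $\|\nabla f-\nabla\bar f\|_2\le t_d$, so $V(\bar f)\ge(V(f)-t_d)_+$. Also $\mathbb E\bar f(X)\ge\mathbb Ef(X)-\alpha$. Now apply (2) to $\bar f$.

**Part (ii).** *Step 1: move $f$ toward a bowl.* Put $m=\mathbb Ef(X)$, $p=\mathbb E\nabla f(X)$, $V=V(f)$, and
$$\ell(y)=m+\langle p,y\rangle,\qquad q(y)=\ell(y)+\tfrac L2(|y|^2-s^2).$$
Then $V=\|\nabla f-\nabla q\|_2$, and both $\|\nabla f-p\|_2$ and $\|\nabla q-p\|_2$ are at most $Ls$.

For a constant $C_1\le C_0$ chosen in Step 4, set
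$$\alpha'=\frac\alpha{1-\pi}-C_1\kappa L\sigma^2\in[0,2\alpha],\qquad t'=t-C_1\kappa L\sigma\ge0.$$
Let $\lambda=\min\{1,t'/V\}$, with $\lambda=0$ if $V=0$. Define
$$g=(1-\kappa)\big((1-\lambda)f+\lambda q\big)+\kappa\ell-\alpha'.$$
This function is $(1-\kappa)L$-smooth, with mean $m-\alpha'$ and mean gradient $p$. On $B$, both $|\nabla f-p|$ and $|\nabla g-p|$ are at most $2L\sigma$. The triangle inequality and (1) give
$$\|\nabla g-\nabla f\|_2\le t'+\kappa Ls,\qquad\mathbb E|g(X)-f(X)|\le\alpha'+16L\sigma^2/\sqrt d,\tag{3}$$
$$V(g)\le(V-t')_++\kappa Ls.\tag{4}$$

*Step 2: choose a low value at the center.* Form $\Phi^\pm$ from $g$ and $p$. Direct expansion gives
$$\mathbb E\Phi^-(X)=m-\alpha'-\frac{Ls^2}2+\frac{V(g)^2}{4L},$$
$$\mathbb E\big(\Phi^+(X)-\Phi^-(X)\big)=\frac{L^2s^2-\|\nabla g-p\|_2^2}{2L}\ge\frac{\kappa Ls^2}2.$$
The inequality uses $\|\nabla g-p\|_2\le\|\nabla g-\nabla g(0)\|_2\le(1-\kappa)Ls$. Set
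$$z=\mathbb E\Phi^-(X)+\kappa Ls^2/4,\qquad A=\{y\in B:\Phi^-(y)\le z\le\Phi^+(y)\}.$$
On $B$ we have $|\nabla g-p\pm Ly|\le3L\sigma$, and differentiation gives $|\nabla\Phi^\pm|\le6L\sigma$. By (1), Chebyshev's inequality and $s\ge\sigma/3$,
$$\mu(B\setminus A)\le C/(d\kappa^2)=C\kappa<1.\tag{5}$$

*Step 3: interpolate.* By Lemma 1, the jets of $g$ on $A$ and the jet $(0,z,p)$ are pairwise compatible. We check the range condition of Lemma 2.

Let $G=|\nabla f(0)|$. We have $|p-\nabla f(0)|\le L\sigma$ and $|m-f(0)|\le L\sigma^2/2$. Thus every prescribed gradient has norm at most $G+2L\sigma$. On $B$, each of $f,\ell,q$ is within $G\sigma+2L\sigma^2$ of $f(0)$. So is $z+\alpha'$, because $\mathbb E\Phi^-\le z\le\mathbb E\Phi^+$ implies $|z+\alpha'-m|\le Ls^2/2$.

Since $f$ is unsaturated, every prescribed value $z_i$ satisfies
$$\min\{z_i,1-z_i\}\ge\frac{(G+3L\sigma)^2}{2L}-G\sigma-2L\sigma^2\ge\frac{(G+2L\sigma)^2}{2L}.$$
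Lemma 2 gives an $L$-smooth $h:\mathbb R^d\to[0,1]$ with these jets.

*Step 4: build the class.* On $B$ we have $|\nabla h-\nabla g|\le3L\sigma$. Since $h=g$ on the nonempty set $A$, also $|h-g|\le6L\sigma^2$ on $B$. Both differences vanish on $A$. By (3) and (5),
$$\mathbb E|h(X)-f(X)|\le\alpha'+C\kappa L\sigma^2,\qquad\mathbb E|\nabla h(X)-\nabla f(X)|\le t'+C\kappa L\sigma.$$
Here $C$ does not depend on $C_1$. Choose $C_1>C$, so that these bounds are strictly below $\alpha/(1-\pi)$ and $t$. They remain so after a sufficiently fine mollification, so we may take $h\in\mathcal M$. By (4),
$$h(0)\le S^\star(f)+\alpha-\frac\alpha{1-\pi}+C\kappa L\sigma^2.$$

Let $F=f$ with probability $\pi$ and $F=h$ otherwise. Then $f-\bar f=(1-\pi)(f-h)$ and $h-\bar f=\pi(h-f)$. Since $\pi\le1-\pi$, the class is admissible. Finally, $f(0)\le m+Ls^2/2\le S^\star(f)+\alpha+Ls^2$, and therefore
$$\bar f(0)=\pi f(0)+(1-\pi)h(0)\le S^\star(f)+(C\kappa+\pi)L\sigma^2.$$

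**Part (iii).** Use this class with $\pi=100\delta$. Validity gives $\pi\Pr(R(f)>\bar f(0))\le\delta$, so the probability is at most $0.01$. ∎

## C. Proof of the Exact Slack

Put $v_0=(2-\sqrt2)Ls$.

**Part (i).** Fix a realization $f$, and write $m=\mathbb Ef(X)$, $V=V(f)$ and $\widetilde V=V(1-f)$. The vectors $\nabla f(X)\pm LX$ differ by $2LX$, so $V+\widetilde V\ge2Ls$. Applying (2) to $1-f$ gives $m-f(0)\ge(\widetilde V^2-2L^2s^2)/(4L)$. By Jensen's inequality, $\mathbb ES_{k,\sigma}\le m-|m-f(0)|$. Hence
$$\mathbb ES_{k,\sigma}-S^\star(f)\le\alpha+\frac{Ls^2}2-\frac{(\widetilde V^2-2L^2s^2)_++(V-t_d)_+^2}{4L}.$$

The last numerator is at least $(v_0-t_d)_+^2$. This is clear if $V\ge v_0$. Otherwise write $V=v_0-e$ with $e>0$, so that $\widetilde V\ge\sqrt2Ls+e$. The first summand is then at least $2\sqrt2Lse\ge2v_0e$, and the second is at least $(v_0-t_d)_+^2-2v_0e$.

Replacing $t_d$ by $t$ costs at most $2v_0(t_d-t)/(4L)\le3L\sigma^2/\sqrt d$. By Theorem 1(i),
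$$\mathbb ES_{k,\sigma}\le\bar f(0)+\epsilon^\star+3L\sigma^2/\sqrt d.$$
Given $F=f$, the summands of $S_{k,\sigma}$ are independent and lie in $[-1,1]$. Hoeffding's inequality completes the proof.

**Part (ii).** Let $r_0=(1-1/\sqrt2)s$ and
$$f_0(y)=\frac12+\begin{cases}-\frac L2|y|^2,&|y|\le r_0,\\[2pt]\frac L2(|y|-2r_0)^2-Lr_0^2,&|y|\ge r_0.\end{cases}$$
Its gradient is $Ly-2L\Pi(y)$, where $\Pi$ projects onto the ball of radius $r_0$. The reflection $2\Pi-I$ is 1-Lipschitz, so $f_0$ is $L$-smooth. Moreover, $V(f_0)\le2Lr_0=v_0$.

The function $f_0$ equals $1/2$ at the origin and on the sphere of radius $s$. Since $\mathbb E(|X|-s)^2\le2\operatorname{Var}|X|$, inequality (1) gives $\mathbb E|f_0(X)-\frac12|\le CL\sigma^2/\sqrt d$.

On $B$ we have $|\nabla f_0|\le L\sigma$ and $|f_0-\frac12|\le L\sigma^2/2$, so Lemma 2 applies to the jets of $f_0$ there. Mollification gives $f\in\mathcal M$ arbitrarily close to $f_0$ on $B$ in value and gradient. It is unsaturated because $2\alpha+\frac92L\sigma^2<\frac12$. It also satisfies
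$$S^\star(f)\le\tfrac12-\epsilon^\star+CL\sigma^2/\sqrt d.$$
For every $k$, Markov's inequality gives $S_{k,\sigma}(x,f)\ge\frac12-CL\sigma^2/\sqrt d$ with probability at least $1/2$. This event intersects the event of Theorem 1(iii) for $R=S_{k,\sigma}-\epsilon$, which proves the bound on $\epsilon$. ∎

## D. Proof of the Computational Results

### D.1. Upper Bounds

The map $v\mapsto(\sqrt v-t_d)_+^2$ is 1-Lipschitz on $[0,\infty)$. It therefore suffices to estimate, with probability $1-\delta$, the mean $\mathbb Ef(X)$ within $\eta L\sigma^2/4$ and $V(f)^2$ within $\eta L^2\sigma^2$. Substitute the estimates into $S^\star$ and subtract $\eta L\sigma^2/2$. The result is $\eta$-optimal, and it is $\delta$-valid by Theorem 1(i).

**Part (i).** The variable $\frac12(f(X)+f(-X))$ has mean $\mathbb Ef(X)$ and lies within $L\sigma^2/2$ of $f(0)$.

For $V$, draw independent $X,X'\sim\mu$ and a uniform $\xi\in\{\pm1\}^d$. With $\tau=\eta\sigma/(10d)$, put
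$$Y=\frac{f(X+\tau\xi)-f(X)-f(X'+\tau\xi)+f(X')}{\tau}-L\langle X-X',\xi\rangle.$$
Let $W'=\nabla f(X')-LX'$. Taylor's theorem gives $|Y-\langle W-W',\xi\rangle|\le\eta L\sigma/10$. We also have $\mathbb E\langle W-W',\xi\rangle^2=2V(f)^2$ and $\mathbb E\langle W-W',\xi\rangle^4\le3(4L\sigma)^4$.

Thus $Y^2/2$ estimates $V(f)^2$ with bias at most $\eta L^2\sigma^2/2$ and variance at most $CL^4\sigma^4$. For each of the two estimators, take the median of $O(\log(1/\delta))$ means of $O(\eta^{-2})$ copies.

**Part (iii).** Let $\nu=\sigma/(2\sqrt d)$ and $Z\sim\mathcal N(0,I)$. Then $\mu$ is the law of $\nu Z$ given $E=\{|Z|\le2\sqrt d\}$, and $\Pr(E^c)\le e^{-d/2}$.

Put $w=f-\frac L2|\cdot|^2$. Let $w_\beta$ be the coefficients of $w(\nu Z)$ in the orthonormal Hermite basis $(\mathrm{He}_\beta)$, and let $|\beta|$ denote the degree. The standard derivative identities give
$$\operatorname{tr}\operatorname{Cov}\big((\nabla w)(\nu Z)\big)=\nu^{-2}\sum_{|\beta|\ge2}|\beta|w_\beta^2,\tag{6}$$
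$$\sum_\beta|\beta|(|\beta|-1)w_\beta^2=\nu^4\,\mathbb E\|(\nabla^2w)(\nu Z)\|_F^2\le4dL^2\nu^4.$$
With $M=\lceil2/\eta\rceil$, the terms of degree above $M$ contribute at most $L^2\sigma^2/M\le\eta L^2\sigma^2/2$ to (6). Since $\nabla w$ is $2L$-Lipschitz, Cauchy–Schwarz shows that (6) differs from $V(f)^2$ by at most $CL^2\sigma^2e^{-d/4}$.

The coefficients of the quadratic part of $w$ are known. For $|\beta|\le M$, estimate those of $f(\nu Z)$ by averaging $f(X_i)\mathrm{He}_\beta(X_i/\nu)$. There are at most $(d+1)^M$ such averages, each with variance at most $2/k$. Their means are the coefficients of $f(\nu Z)\mathbf 1_E/\Pr(E)$. By Bessel's inequality, the bias vector has norm at most $Ce^{-d/4}$.

With $k=(d+1)^Md^{10}$, the coefficient vector has error at most $d^{-4}$ with probability at least $0.9$. On this event, the square root of the truncated sum (6) has error at most $\sqrt M\nu^{-1}d^{-4}\le L\sigma/d$, using $L\sigma^2\ge1/d$. The degree-zero average estimates $\mathbb Ef(X)$ within $2d^{-4}$. Both required accuracies follow because $\eta\ge d^{-1/3}$. Take medians over $O(\log(1/\delta))$ repetitions. ∎

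### D.2. Random Polynomials at Typical Points

Let $n\ge2$ be even, and let $T\in(\mathbb R^d)^{\otimes n}$ have independent standard Gaussian entries. Define
$$Q(y)=|y|^{2-n}\langle T,y^{\otimes n}\rangle,\qquad Q(0)=0.$$
This function is even and homogeneous of degree two. For unit vectors, $\mathbb EQ(u)Q(u')=\langle u,u'\rangle^n$.

**Lemma 3.** *Let $d\ge3$. There are an absolute constant $K$ and an open subset $\mathcal G=\mathcal G(T)$ of the unit sphere such that $\Pr(u\notin\mathcal G)\le e^{-d}$ for each fixed $u$. Whenever $y/|y|\in\mathcal G$,*
$$|Q(y)|\le Kn\sqrt d\,|y|^2,\qquad|\nabla Q(y)|\le Kn\sqrt d\,|y|,$$
$$|Q(y')-Q(y)-\langle\nabla Q(y),y'-y\rangle|\le Kn\sqrt d\,|y'-y|^2\quad\text{for all }y'\in\mathbb R^d.$$

*Proof.* By homogeneity, take $y=u$ to be a unit vector. Write $y'=\rho(\gamma u+\zeta w)$, where $w\perp u$ is a unit vector, $\rho,\zeta\ge0$ and $\gamma^2+\zeta^2=1$. Expanding the tensor power gives
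$$Q(y')=\rho^2\sum_{j=0}^n\binom nj^{1/2}\gamma^{n-j}\zeta^jH_j(w).$$
Here $H_j(w)$ is the inner product of $T$ with the normalized sum of the $\binom nj$ orthonormal tensors having $j$ factors $w$ and $n-j$ factors $u$. So $H_j$ is a homogeneous polynomial of degree $j$, and it is standard Gaussian at each unit $w\perp u$. In particular, $H_1(w)=\langle\xi,w\rangle$ for a standard Gaussian vector $\xi$ in $u^\perp$, and
$$Q(u)=H_0,\qquad\nabla Q(u)=2H_0u+\sqrt n\,\xi.\tag{7}$$

Let $M_j=\max_w|H_j(w)|$, which is continuous in $u$. Define $\mathcal G$ by the conditions $M_j<10\sqrt{d\log(j+2)}$ for $0\le j\le n$.

For $j\ge1$, Bernstein's inequality for trigonometric polynomials shows that $H_j$ is $jM_j$-Lipschitz along great circles. Take a Euclidean $1/(4j)$-net of the unit sphere of $u^\perp$ with at most $(9j)^d$ points. The maximum of $|H_j|$ on this net is at least $M_j/2$. So the $j$th condition fails with probability at most
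$$2(9j)^d(j+2)^{-25d/2}\le2(j+2)^{-9d}.$$
The final bound also holds for $j=0$. Summing over $j$ gives $\Pr(u\notin\mathcal G)\le e^{-d}$.

Now let $u\in\mathcal G$. The first two estimates follow from (7). For the third, put $D=|y'-u|$ and note that
$$D^2=(\rho\gamma-1)^2+\rho^2\zeta^2\ge\zeta^2,\qquad0\le1-\gamma^{n-2}\le\min\{1,n\zeta^2\}\le\sqrt n\,\zeta.$$
The Taylor remainder has three parts.

- The part with $j=0$ is $H_0\big[(\rho\gamma-1)^2-\rho^2\gamma^2(1-\gamma^{n-2})\big]$. Its absolute value is at most $nM_0D^2$.

- The part with $j=1$ is $\sqrt nH_1(w)\rho\zeta\big[(\rho\gamma-1)\gamma^{n-2}-(1-\gamma^{n-2})\big]$. Its absolute value is at most $2nM_1D^2$.

- For $j\ge2$, use the binomial probabilities $b_j=\binom nj\gamma^{2(n-j)}\zeta^{2j}$, which satisfy $\sum j(j-1)b_j=n(n-1)\zeta^4$. Cauchy–Schwarz gives
$$\rho^2\sum_{j\ge2}\sqrt{b_j}\,M_j\le n\rho^2\zeta^2\Big(\sum_{j\ge2}\frac{M_j^2}{j(j-1)}\Big)^{1/2}\le Cn\sqrt d\,D^2,$$
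because $\sum_{j\ge2}\log(j+2)/(j(j-1))$ converges.

Adding the three bounds proves the lemma. ∎

### D.3. Proof of Theorem 3(ii)

Let $n_0$ be the largest even integer not exceeding $c_2/\eta$, where the small constant $c_2\le1/2$ is chosen last. For $\kappa\le\eta\le c_2/2$, we have $n_0\ge\max\{2,c_2/(2\eta)\}$ and $2n_0\le d^{1/3}$.

Suppose, for a contradiction, that $k\le d^{n_0/8}$. We build random models for $n=n_0$ and $n=2n_0$ with the *same* amplitude
$$a=\frac{c_1L}{n_0\sqrt d}.$$

*Step 1: obtain models in $\mathcal M$.* Put $g=\frac12+aQ$, $L_0=4Kc_1L$ and
$$\Omega=\{y:0<|y|<2\sigma,\ y/|y|\in\mathcal G\}.$$
By Lemma 3, the jets of $g$ on the open set $\Omega$ are pairwise compatible with constant $L_0$. They satisfy $|g-\frac12|\le2L_0\sigma^2$ and $|\nabla g|\le L_0\sigma$. For small $c_1$ we have $5L_0\sigma^2\le1$, so the range condition of Lemma 2 holds.

We obtain an $L_0$-smooth $h:\mathbb R^d\to[0,1]$ equal to $g$ on $\Omega$. If $\Omega$ is empty, take $h\equiv\frac12$. In either case, $h(0)=\frac12$ and $\nabla h(0)=0$ by continuity. The construction can be written with countable infima and suprema, so $h$ is measurable in $T$.

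Fix a smooth radial cutoff $\chi:\mathbb R^d\to[0,1]$ that is $0$ on the unit ball and $1$ outside radius $2$, with radial profile independent of $d$. Set
$$f_r(y)=\tfrac12+\chi(y/r)\big((h*\phi_r)(y)-\tfrac12\big).$$
For $|y|\le2r$, we have $|h*\phi_r-\frac12|\le\frac92L_0r^2$ and $|\nabla(h*\phi_r)|\le3L_0r$. The product rule then gives $\|\nabla^2f_r\|_{\rm op}\le CL_0$ everywhere. Fix $c_1$ so that this is at most $L$.

Now $f_r\in\mathcal M$. It equals $\frac12$ near the origin, so it is unsaturated by Assumption 2. As $r\to0$, its values and gradients converge to those of $h$, uniformly in $y$ and $T$.

*Step 2: the scores differ.* Since $Q$ is even, $\mathbb E_X\nabla g(X)=0$. By (7), at any fixed $y\ne0$,
$$|\nabla g(y)-Ly|^2=|y|^2\big(L^2-4aLH_0+4a^2H_0^2+a^2n|\xi|^2\big),$$
where $|\xi|^2$ is chi-squared with $d-1$ degrees of freedom. Fubini's theorem gives
$$\mathbb E_T\big|V(g)^2-s^2(L^2+a^2nd)\big|\le CL^2\sigma^2/\sqrt d,\qquad\mathbb E_T\big|\mathbb E_Xg(X)-\tfrac12\big|\le CL\sigma^2/\sqrt d.$$

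The jets of $h$ and $g$ at $X$ agree outside an event of joint probability at most $e^{-d}$. Cauchy–Schwarz and the Gaussian moments in (7) give
$$\mathbb E|h(X)-g(X)|\le CL\sigma^2e^{-d/2},\qquad\mathbb E|\nabla h(X)-\nabla g(X)|^2\le CL^2\sigma^2e^{-d/2}.$$
By Markov's inequality, for all small $r$, with probability at least $0.99$ over $T$,
$$|S^\star(f_r)-\Psi_n|\le\frac{CL\sigma^2}{\sqrt d},\qquad\Psi_n:=\frac12-\alpha-\frac{Ls^2}2+\frac{\big(s\sqrt{L^2+a^2nd}-t_d\big)^2}{4L}.\tag{8}$$

Here $t_d\le3Ls/4$, because $t\le Ls/2$ and $d$ is large. So $v\mapsto(\sqrt v-t_d)^2$ has derivative at least $1/4$ for $v\ge L^2s^2$. It follows that
$$\Psi_{2n_0}-\Psi_{n_0}\ge\frac{s^2a^2n_0d}{16L}\ge\frac{c_1^2}{144c_2}\,\eta L\sigma^2.\tag{9}$$

*Step 3: the samples look alike.* Put $U_i=X_i/|X_i|$. Given the points, the vector $(Q(U_i))_{i\le k}$ is centered Gaussian with covariance $\Sigma_{ij}=\langle U_i,U_j\rangle^n$. For $i\ne j$ and large $d$,
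$$\mathbb E\langle U_i,U_j\rangle^{2n}=\frac{(2n-1)!!}{d(d+2)\cdots(d+2n-2)}\le(2n/d)^n\le d^{-n_0/2}.$$
Thus $\mathbb E\|\Sigma-I\|_F^2\le k^2d^{-n_0/2}\le d^{-1/2}$. With probability at least $1-d^{-1/4}$, we have $\|\Sigma-I\|_F\le d^{-1/8}\le1/2$. On this event, the eigenvalues $\lambda_i$ of $\Sigma$ satisfy
$$\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,I)\big)=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\le\tfrac12\|\Sigma-I\|_F^2.$$
By Pinsker's inequality, the law of $(X_i,g(X_i))_i$ is within $Cd^{-1/8}$ in total variation of the law of
$$\big(X_i,\ \tfrac12+a|X_i|^2Z_i\big)_{i\le k},$$
where the $Z_i$ are independent standard Gaussians. This reference law does not depend on $n$.

Because evaluations are exact, we must also check that passing to $f_r$ reveals nothing more. With probability at least $1-ke^{-d}$, all $X_i$ lie in the open set $\Omega$. In that case $f_r(X_i)=(g*\phi_r)(X_i)$ for all $i$ once $r$ is small enough.

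Given the points, $((g*\phi_r)(X_i))_i$ is Gaussian with all means equal to $\frac12$. Its covariance converges to that of $(g(X_i))_i$ as $r\to0$. When $\Sigma$ is nonsingular, this implies convergence in total variation.

Since $ke^{-d}\le\exp(d^{1/3}\log d-d)$, dominated convergence lets us fix $r$ so that both sample laws are within $0.05$ of the reference law. Also $f_r(x)=\frac12$ in both cases. The certificate's two output laws are therefore within $0.1$ in total variation.

*Step 4: contradiction.* We may assume $c\le1/200$, so that $\delta\le1/200$. For $n=n_0$, Theorem 1(iii), inequality (8) and $\kappa,\delta\le\eta$ give
$$\Pr\big(R(f_r)\le\Psi_{n_0}+C\eta L\sigma^2\big)\ge0.98.$$
For $n=2n_0$, $\eta$-optimality and (8) give
$$\Pr\big(R(f_r)\ge\Psi_{2n_0}-C\eta L\sigma^2\big)\ge0.65.$$
The constant $C$ does not depend on $c_2$. By (9), the two ranges of outputs are disjoint when $c_2$ is small. The output laws are then at least $0.63$ apart in total variation, which contradicts Step 3. Hence
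$$k>d^{n_0/8}\ge d^{c_2/(16\eta)}.\qquad∎$$
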